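# Unavoidable spectral dispersion and the threshold for positive semidefinite estimation of latent correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The estimation of a $p\times p$ correlation matrix is studied when $n$ Gaussian vectors are seen only through an entrywise channel that retains a fraction $\eta$ of the variance. Examples are Gaussian noise, random deletion and reduction to signs. The latent covariance ranges over a neighborhood of the identity, and $p/n$ has a positive finite limit. It is shown that every estimator which is uniformly consistent for fixed quadratic forms has, at the identity, a spectrum at least as dispersed in convex order as the Marchenko–Pastur law dilated by $1/\eta$. Under the planted clique conjecture, and for computable channels, the same holds for every polynomial-time estimator whose error on $s$-sparse quadratic forms is polynomially smaller than $\min(1,s/\sqrt n)$. Hence no such estimator is positive semidefinite when $\eta<1$ and $p/n$ stays above $(1-\sqrt{1-\eta})^2$. On small neighborhoods this threshold is exact for the three channels above. It is also exact, and approximately $0.158$, for elliptical copulas with known medians, in the worst case over generators. A conditional lower bound for the projected Lasso in elliptical copula regression is deduced.

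**MSC 2020 subject classifications:** Primary 62H12, 62C20; secondary 60B20, 62H05, 68Q17.

**Keywords and phrases:** Convex order, elliptical copula, Lasso, measurement error, missing data, planted clique, positive semidefinite estimation.

## 1. Introduction

Suppose that we wish to estimate the correlation matrix $\Sigma$ of a $p$-dimensional vector which cannot be observed directly. Its components may have been transformed, dichotomized, partly deleted or measured with error. The usual remedy is to compute a matrix of pairwise statistics from $n$ observations and to correct each entry for bias [12, 18, 19]. For an elliptical copula, this gives

$$\widehat\Sigma=\sin(\pi\widehat T/2), \tag{1.1}$$

where $\widehat T$ is the Kendall's tau matrix. When $\Sigma$ is well conditioned, the error of $\widehat\Sigma$ on $s$-sparse quadratic forms is of order $\sqrt{s\ln(p)/n}$ [5]. However, $\widehat\Sigma$ may be indefinite. It then defines neither a probability model nor a convex least squares criterion.

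Two repairs have been proposed. The projection onto the semidefinite cone in the maximum norm [11, 25] is tractable, but it only guarantees the rate $s\sqrt{\ln(p)/n}$. The projection in the sparse operator norm, suggested by Cai and Zhang [9], keeps the original rate but comes with no efficient algorithm.

This dilemma runs through the work of Zhao and Genest [26] on elliptical copula regression. Their Lasso requires a repair, and its guarantees are weaker than those of their Dantzig selector, which does not. They observe in their Section 3.3 that a repair becomes necessary when $p$ is of order $n$, and they suggest in their Section 6.1 that it may do little harm. For Gaussian copulas they turn to normal scores, which are positive semidefinite and have since been shown to attain the faster rate [24].

It is thus natural to ask whether negative eigenvalues are a defect of particular estimators or a consequence of accuracy. We show that they are a consequence of accuracy, and that the whole spread of the spectrum is too.

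Our main result, Theorem 3.1, concerns Gaussian data observed through an arbitrary informative entrywise channel, with $p$ proportional to $n$. Suppose that an estimator is uniformly consistent for fixed quadratic forms near $\Sigma=I$. Then, at $\Sigma=I$, every convex spectral statistic of this estimator is asymptotically at least that of the linearly corrected sample matrix. No equivariance or other structure is assumed. Under the planted clique conjecture, the conclusion extends to polynomial-time estimators that improve polynomially on the rate $\min(1,s/\sqrt n)$ in $s$-sparse directions.

Positive semidefinite estimation near the identity is therefore governed by the threshold

$$\gamma^*(\eta)=(1-\sqrt{1-\eta})^2, \tag{1.2}$$

where $\eta<1$ is the fraction of the latent variance explained by an observation. For the standard channels, no repair is needed when $p/n$ stays below (1.2). Above it, no positive semidefinite estimator is consistent for all fixed quadratic forms. Conditionally on the conjecture, no tractable one beats the rate $\min(1,s/\sqrt n)$ by a polynomial factor either. With 10% of the entries missing, the threshold is about $0.47$.

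Several ingredients come from earlier work.

- Weak spikes were shown not to be consistently detectable in [22], and their likelihood ratios were expanded in cycles in [3].
- Our matrices $\Lambda_m$ are an instance of pseudo-calibration [4]. We bound them by the graph matrix method of [1]. The link between path sums and polynomials of a random matrix is classical; see [13].
- Our reduction from planted clique to a spiked model follows [6, 14, 20] and especially [8].
- The idea of smoothing an algorithm and removing its low-degree part is close to that of Nagda and Raghavendra [21], who study optimal tests for planted clique.

What is new, to our knowledge, is that accuracy determines the inner product of an arbitrary estimator with every continuous function of the sample matrix.

### 1.1. Plan of the paper

Section 2 introduces the models. The main theorem is stated in Section 3, the threshold in Section 4, and the application to regression in Section 5. Section 6 contains the proofs and Section 7 some closing remarks. Two auxiliary results are proved in the Appendices.

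### 1.2. Notations and conventions

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms. Let $\langle M,N\rangle={\rm tr}(M^\top N)$, ${\rm tr}_p={\rm tr}/p$ and $[p]=\{1,\dots,p\}$. Let $\mathcal U_s$ be the set of unit vectors with at most $s$ nonzero entries, and put $\|M\|_{{\rm op},s}=\sup_{u\in\mathcal U_s}|u^\top Mu|$.

The functions $\sin$, $\arcsin$ and ${\rm sgn}$ act entrywise. Other functions of a symmetric matrix act on its eigenvalues. Estimators are symmetric and may be randomized. Limits are taken as $n\to\infty$, possibly along a subsequence. Constants implied by $\lesssim$ do not depend on $n$, $p$ or $s$.

## 2. Model setup

### 2.1. Observation schemes

Fix $\varepsilon\in(0,1/3]$. Let $Z\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,\Gamma)$ rows, where $\|\Gamma-I\|_{\rm op}\le\varepsilon$. The target is the correlation matrix $\Sigma$ of $\Gamma$, whose eigenvalues lie in $[1/2,2]$.

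The data matrix $X$ is obtained by passing the entries of $Z$ independently through a fixed, known Markov kernel, called the channel. If $X_0$ is the output for a standard normal input $Z_0$, set

$$\psi(x)={\rm E}(Z_0\mid X_0=x),\qquad \eta={\rm E}\,\psi^2(X_0).$$

We assume that $\eta>0$. Complete observation gives $\eta=1$. Our main examples are the following.

- **(E1) Measurement error.** Independent $\mathcal N(0,\sigma^2)$ noise is added, with $\sigma>0$. Then $\eta=1/(1+\sigma^2)$.
- **(E2) Missing data.** Each entry is revealed independently with probability $\eta<1$.
- **(E3) Signs.** Here $X={\rm sgn}(Z)$ and $\eta=2/\pi$.

We also consider one model which is not a channel.

- **(E4) Elliptical copulas.** The rows of $X$ are independent and identically distributed. They have continuous margins with median zero, and an elliptical copula with correlation matrix $\Sigma$ as above. The margins and the generator are otherwise arbitrary. For this model we set $\eta=2/\pi$.

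Lower bounds for (E4) remain valid when the medians are unknown.

For a channel, define $Y_{ij}=\psi(X_{ij})/\sqrt\eta$ and

$$S=Y^\top Y/n,\qquad R=I+\{S-{\rm diag}(S)\}/\eta. \tag{2.1}$$

Thus $R$ is the linear correction of $S$ for attenuation. When $\Gamma=I$, the $Y_{ij}$ are independent, standardized and, by Jensen's inequality, sub-Gaussian. If also $p/n\to\gamma\in(0,\infty)$, then $\|S\|_{\rm op}$ has bounded moments and is below a fixed constant with probability tending to one. Moreover,

$$\|R-I-(S-I)/\eta\|_{\rm op}=o_P(1). \tag{2.2}$$

The spectral distribution of $R$ then converges to the law $\nu_{\gamma,\eta}$ of $1+(x-1)/\eta$, where $x$ has the Marchenko–Pastur distribution with ratio $\gamma$ [2, 23]. The support of $x$ has endpoints $(1-\sqrt\gamma)_+^2$ and $(1+\sqrt\gamma)^2$. Hence, for $\eta<1$,

$$\nu_{\gamma,\eta}\{(-\infty,0)\}>0\iff\gamma>\gamma^*(\eta). \tag{2.3}$$

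### 2.2. Risk and computation

We measure the accuracy of an estimator $A$ by

$$\rho_s(A)=\sup\ \sup_{u\in\mathcal U_s}{\rm E}\,|u^\top(A-\Sigma)u|,$$

where the first supremum is over the model. The direction $u$ is fixed before the data are drawn. Lower bounds for $\rho_s$ therefore apply to the expected loss in $\|\cdot\|_{{\rm op},s}$ as well.

In computational statements, arithmetic operations, elementary functions and uniform or normal draws have unit cost. We assume there that the channel can be simulated, and $\psi$ evaluated, in polynomial time, as in (E1)–(E3). Algorithms may receive logarithmically many bits of advice, which we use only to specify dimensions.

**Assumption 2.1** (Planted clique conjecture). *Fix $c>0$ and let $K\le N^{1/2-c}$. Consider testing the random graph $G(N,1/2)$ against the same graph with a clique planted on $K$ uniformly chosen vertices. For every randomized polynomial-time test, the sum of the two error probabilities is at least $1-o(1)$.*

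## 3. The spectrum of an accurate estimator

### 3.1. Main result

**Theorem 3.1.** *Consider any channel with $\eta\in(0,1]$ and any $\varepsilon\in(0,1/3]$. Suppose that $p/n\to\gamma\in(0,\infty)$ and $2\le s\le p$. Let $A$ be an estimator satisfying one of the following conditions:*

*(a) $\rho_s(A)=o(s/n)$, which for $s=p$ means that $\rho_p(A)\to0$;*

*(b) Assumption 2.1 holds, $A$ is computable in polynomial time, and $\rho_s(A)\le n^{-\kappa}\min(1,s/\sqrt n)$ for some fixed $\kappa>0$.*

*Then, when $\Gamma=I$, every continuously differentiable convex function $\varphi:\mathbb R\to\mathbb R$ satisfies*

$${\rm tr}_p\,\varphi(A)\ge\int\varphi\,d\nu_{\gamma,\eta}-o_P(1). \tag{3.1}$$

*If in addition $\|A\|_*=O_P(p)$ when $\Gamma=I$, then, under the same law and for every continuous $f$,*

$${\rm tr}_p\{(A-R)f(R)\}=o_P(1). \tag{3.2}$$

### 3.2. Discussion

Relation (3.2) says that $A$ equals $R$ plus a term that is asymptotically orthogonal to all functions of $R$. It plays the role of Hájek's convolution theorem [15], with consistency in place of regularity and orthogonality in place of independence.

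Suitable choices of $\varphi$ show that, at $\Gamma=I$,

$$\|A-I\|_{\rm op}\ge(\gamma+2\sqrt\gamma)/\eta-o_P(1),\qquad \|A-I\|_F^2/p\ge\gamma/\eta^2-o_P(1).$$

The theorem has content even for complete Gaussian data. Any method that reduces the limiting dispersion of the sample eigenvalues at the identity, as nonlinear shrinkage does [17], fails to be uniformly consistent for fixed quadratic forms.

The law in (3.1) cannot be improved in (E1)–(E3). Indeed, the estimates in the proof of Theorem 4.2 show that the usual bias-corrected estimators, once standardized and clipped to $[-1,1]$, satisfy $\rho_p\to0$ and have limiting spectral distribution $\nu_{\gamma,\eta}$ at the identity.

## 4. Positive semidefinite estimation

### 4.1. Above the threshold

**Theorem 4.1.** *Consider a channel with $\eta<1$, or model (E4), with any $\varepsilon\in(0,1/3]$. Suppose that $\liminf p/n>\gamma^*(\eta)$ and $2\le s\le p$. Let $A$ be a positive semidefinite estimator.*

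*(a) We have $\liminf\rho_s(A)/\min(1,s/n)>0$. In particular, $\liminf\rho_p(A)>0$.*

*(b) Suppose that Assumption 2.1 holds, that $p\le n^{O(1)}$, and that $A$ is computable in polynomial time. Then, for every $\kappa>0$ and all large $n$,*

$$\rho_s(A)\ge n^{-\kappa}\min(1,s/\sqrt n).$$

*In (E4), both conclusions hold already when the generator is that of a known Gaussian scale mixture, which depends on $n$ and $p$.*

### 4.2. Below the threshold

**Theorem 4.2.** *Consider one of the models (E1)–(E4), and suppose that $p\le\gamma n$ for a fixed $\gamma<\gamma^*(\eta)$. If $\varepsilon$ is small enough, depending on $\gamma$ and $\eta$, there is a polynomial-time estimator $A$, with values in the set of correlation matrices, such that*

$$\rho_p(A)\lesssim\sqrt{\ln^3(n)/n},\qquad \sup{\rm E}\|A-\Sigma\|_{{\rm op},s}\lesssim\sqrt{s\ln^3(n)/n}\quad(1\le s\le p).$$

### 4.3. Discussion

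Consider (E4) above the threshold, with $p\le n^{O(1)}$ and $n^c\le s\le n^{1-c}$ for some $c>0$. One would like an estimator to be positive semidefinite, to be tractable, and to attain the rate $\sqrt{s\ln(p)/n}$ in $\|\cdot\|_{{\rm op},s}$.

Any two of these properties can be had. The estimator (1.1) has the last two, by Lemma B.1 of [26]. Its projection in $\|\cdot\|_{{\rm op},s}$ has the first and the third. Its projection in $\|\cdot\|_\infty$ has the first two.

Under Assumption 2.1, Theorem 4.1(b) excludes having all three. The theorem also identifies the best tractable positive semidefinite rate up to a factor $n^{o(1)}$. Indeed, the maximum-norm projection has error $O(s\sqrt{\ln(p)/n})$, and the identity matrix has error at most one.

## 5. Consequences for elliptical copula regression

Take the regression model of [26] with a single response. The covariates follow (E4), and together with the response they have an elliptical copula. The latent cross-correlation vector is $\Sigma\beta$, where $\beta$ is $s$-sparse and $\|\beta\|_2\le1/2$. Let $\widehat b$ be the estimate of $\Sigma\beta$ based on Kendall's tau. Given a positive semidefinite matrix $A$ computed from the covariates, consider

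$$\widehat\beta\in\mathop{\rm argmin}_{x\in\mathbb R^p}\ \{x^\top Ax/2-\widehat b^\top x+\lambda\|x\|_1\}.$$

Define the loss

$$\ell=\min\{1,\ \|\widehat\beta-\beta\|_2+\|\widehat\beta-\beta\|_1/\sqrt s\},$$

with $\ell=1$ if there is no minimizer.

**Corollary 5.1.** *Suppose that Assumption 2.1 holds, that $\liminf p/n>\gamma^*(2/\pi)$, that $p\le n^{O(1)}$, and that $n^c\le s\le\sqrt n$ for some $c>0$. Let $A$ be computable in polynomial time and have bounded entries. Assume that, uniformly over the model, $\|A-\Sigma\|_\infty\lesssim\sqrt{\ln(p)/n}$ with probability $1-O(1/p)$. Then, for every deterministic sequence $\lambda\ge0$, every $\kappa>0$ and all large $n$,*

$$\sup{\rm E}(\ell)\ge n^{-\kappa}s/\sqrt n.$$

The conditions on $A$ hold for the maximum-norm projection of (1.1), computed to accuracy $1/n$. In the same setting, Propositions 7.2 and 7.6 and Lemma A.2 of [26] give the Dantzig selector the rate $\sqrt{s\ln(p)/n}$. Under Assumption 2.1, the factor $\sqrt s$ between the two guarantees is therefore real, up to $n^{o(1)}$, in the worst case over generators.

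## 6. Mathematical arguments

### 6.1. Preliminaries

In Sections 6.1 and 6.2 and in the Appendices, the channel is fixed and $p/n\to\gamma\in(0,\infty)$.

**Lemma 6.1.** *If $2\le s\le k\le p$, then $\rho_k(A)\le4(k/s)\rho_s(A)$.*

*Proof.* Let $\Delta=A-\Sigma$, and let $u$ be a unit vector supported in a set of size $k$. Let $u_J$ be its restriction to a uniformly chosen subset $J$ of size $s$. With $r=(k-1)/(s-1)\le2k/s$, we have

$$u^\top\Delta u=r\,(k/s)\,{\rm E}_J(u_J^\top\Delta u_J)-(r-1)\sum_ju_j^2\Delta_{jj}.$$

As $(k/s){\rm E}_J\|u_J\|_2^2=1$, the expected absolute value is at most $(2r-1)\rho_s(A)$. □

For a unit vector $v$, let $P_{\theta,v}$ denote the law with $\Gamma=I+\theta vv^\top$, and let $P_0$ denote the law with $\Gamma=I$. Under $P_{\theta,v}$,

$$Z=\sqrt\theta\,gv^\top+W,$$

where $g\in\mathbb R^n$ and $W\in\mathbb R^{n\times p}$ have independent standard normal entries.

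**Lemma 6.2.** *Uniformly in $\theta\in[0,1/20]$ and in unit vectors $v$,*

$${\rm E}_{\theta,v}|v^\top(R-\Sigma)v|\lesssim\|v\|_\infty+n^{-1/2}.$$

*Proof.* The quantity $\eta(v^\top Rv-1)$ is an average of $n$ independent copies of

$$U=\Big(\sum_jv_jY_{1j}\Big)^2-\sum_jv_j^2Y_{1j}^2.$$

Given $g_1$, the $Y_{1j}$ are independent. The input $Z_{1j}$ then has likelihood ratio $\exp(x_jz-x_j^2/2)$ with respect to $\mathcal N(0,1)$, where $x_j=\sqrt\theta g_1v_j$. Since ${\rm E}_0(Y_{1j}Z_{1j})=\sqrt\eta$, the Cauchy–Schwarz inequality gives

$$|{\rm E}(Y_{1j}\mid g_1)-\sqrt\eta\,x_j|\le(e^{x_j^2}-1-x_j^2)^{1/2}\le x_j^2e^{g_1^2/40},\qquad {\rm E}(Y_{1j}^4\mid g_1)\lesssim e^{g_1^2/40}.$$

In particular, $\sum_jv_jY_{1j}$ has conditional mean $\sqrt{\eta\theta}\,g_1+O(\|v\|_\infty g_1^2e^{g_1^2/40})$. Its conditional fourth central moment is $O(e^{g_1^2/40})$. Integration over $g_1$ yields ${\rm E}U=\eta\theta+O(\|v\|_\infty)$ and ${\rm E}U^2\lesssim1$. Finally, $v^\top\Sigma v=1+\theta+O(\|v\|_\infty^2)$. □

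We use two priors for $v$. The *$k$-sparse prior* is uniform on the vectors with exactly $k$ nonzero entries, all equal to $\pm k^{-1/2}$. The *spherical prior* is uniform on the unit sphere, and for it we set $k=p$.

For a multi-index $\alpha$ on $[n]\times[p]$, let $h_\alpha(Z)=\prod_{i,j}h_{\alpha_{ij}}(Z_{ij})$ be the product of monic Hermite polynomials. The $h_\alpha$ are orthogonal under $P_0$, with ${\rm E}_0h_\alpha^2=\alpha!$. Also, ${\rm E}\,h_\alpha(W+x)=x^\alpha$. Define

$$\Lambda_m(Z)=\sum_{|\alpha|=2m}{\rm E}_{v,g}\{vv^\top(gv^\top)^\alpha\}\,h_\alpha(Z)/\alpha!. \tag{6.1}$$

Call a randomized map $\mathcal A$ from $Z$ to symmetric matrices a *bounded procedure* if $\|\mathcal A(Z)\|_*\le Lp$ for a constant $L$. For such a map, set

$$c_m={\rm E}_0\langle\mathcal A(Z),\Lambda_m(Z)\rangle,\qquad e(\theta)={\rm E}_v{\rm E}_{\theta,v}|v^\top\mathcal A(Z)v|.$$

Let $F(Z)={\rm E}\{\mathcal A(Z)\mid Z\}$, and let $F_{\le2D}$ be its Hermite expansion truncated at degree $2D$. Terms of odd degree have mean zero under $P_{\theta,v}$, by the symmetry of $g$. Therefore

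$${\rm E}_v{\rm E}_{\theta,v}(v^\top F_{\le2D}\,v)=\sum_{m=0}^Dc_m\theta^m. \tag{6.2}$$

For fixed $n$ and $0\le\theta<1$, the density $dP_{\theta,v}/dP_0$ has a finite $L^2(P_0)$ norm that does not depend on $v$. Hence (6.2) also holds with $D=\infty$.

Next, let $N_0=I$, and for $m\ge1$ define

$$(N_m)_{jl}=n^{-m}\sum\prod_{r=1}^mY_{i_rj_{r-1}}Y_{i_rj_r}.$$

The sum is over distinct $i_1,\dots,i_m\in[n]$ and distinct $j_0,\dots,j_m\in[p]$ with $j_0=j$ and $j_m=l$. Write $M\approx M'$ if ${\rm E}_0\|M-M'\|_{\rm op}^2\to0$.

**Proposition 6.3.** *Fix $m\ge0$. Take the spherical prior, or the $k$-sparse prior with $k\gtrsim n^{1/2+\delta}$ for some fixed $\delta>0$. Then*

$$S^m\approx N_m+\sum_{j<m}a_{mj}N_j, \tag{6.3}$$

$$p\,{\rm E}_0(\Lambda_m\mid X)\approx b_mN_m+\sum_{j<m}\xi_{mj}N_j. \tag{6.4}$$

*Here the $a_{mj}$ and $b_m$ are deterministic and bounded, and $\liminf b_m>0$. The $\xi_{mj}$ are scalar random variables that are bounded in $L^2(P_0)$.*

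The proof is given in Appendix A.

### 6.2. Proofs for Section 3

The next two propositions show that a bounded procedure which is small in the hidden direction has small coefficients $c_m$.

**Proposition 6.4.** *Take the spherical prior, and let $\mathcal A$ be a bounded procedure. If $e(\theta)\to0$ for every $\theta$ in some interval $[0,\bar\theta]$ with $\bar\theta>0$, then $c_m\to0$ for every $m$.*

*Proof.* We first show that there is a constant $C$ such that, for all large $n$,

$${\rm E}_0\|p\Lambda_m\|_{\rm op}\le C^{m+1}\quad\text{for all }m\ge0. \tag{6.5}$$

Let $\omega^2={\rm tr}_p\{(p\Lambda_m)^2\}$, and let $(g',v')$ be an independent copy of $(g,v)$. By orthogonality and the multinomial theorem,

$${\rm E}_0\,\omega^2=p\,{\rm E}\langle v,v'\rangle^{2m+2}\,\frac{{\rm E}\langle g,g'\rangle^{2m}}{(2m)!}=\prod_{j=1}^m\frac{(2j+1)(n+2j-2)}{2j\,(p+2j)}\le C_0^m.$$

We always have $\|p\Lambda_m\|_{\rm op}\le\sqrt p\,\omega$. This proves (6.5) for $m>\log_2p$.

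Now let $m\le\log_2p$ and put $S_Z=Z^\top Z/n$. For a unit vector $v$,

$$\sum_{|\alpha|=2m}(gv^\top)^\alpha h_\alpha(Z)/\alpha!=\|g\|_2^{2m}\,h_{2m}(g^\top Zv/\|g\|_2)/(2m)!.$$

The average of this expression over $g$ is a polynomial of degree $m$ in $v^\top S_Zv$. Represent $v$ as a normalized Gaussian vector and apply Isserlis' formula. This shows that $p\Lambda_m=q(S_Z)$, where $q$ is a polynomial of degree at most $m$ with random scalar coefficients.

The expected spectral distribution function of $S_Z$ is uniformly within $O(n^{-c})$ of the Marchenko–Pastur distribution function with ratio $p/n$, for some $c>0$ [2, Chapter 8]. Changing one row of $Z$ changes the empirical distribution function by at most $2/p$. Apply the bounded differences inequality on a grid of quantiles. After decreasing $c$, we obtain an event $\mathcal E$ of probability at least $1-1/p$ on which the empirical distribution function is uniformly within $n^{-c}$ of the Marchenko–Pastur one and $\|S_Z\|_{\rm op}\le C_1$.

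Choose an interval in $[0,C_1]$ on which the Marchenko–Pastur density is bounded and has mass at least $a$, where $a>0$ is a constant. The set $\{|q|>2\omega/\sqrt a\}$ contains at most a fraction $a/4$ of the eigenvalues, by Markov's inequality. It is a union of at most $m+1$ intervals, so on $\mathcal E$ its Marchenko–Pastur measure is at most $a/2$. Hence $|q|\le2\omega/\sqrt a$ on a subset of $[0,C_1]$ whose Lebesgue measure is at least some constant $a'>0$.

The Remez inequality [7] now gives, on $\mathcal E$,

$$\|p\Lambda_m\|_{\rm op}\le\sup_{[0,C_1]}|q|\le(4C_1/a')^m\,2\omega/\sqrt a.$$

Since ${\rm E}_0(\sqrt p\,\omega\mathbf 1_{\mathcal E^c})\le({\rm E}_0\,\omega^2)^{1/2}$, (6.5) follows.

By duality of the nuclear and operator norms, $|c_m|\le LC^{m+1}$. The functions $\theta\mapsto\sum_mc_m\theta^m$ are thus analytic and uniformly bounded on a fixed complex disc around zero. By (6.2), they tend to zero on a real interval. Vitali's theorem implies that they tend to zero locally uniformly in the disc, and so each coefficient tends to zero. □

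For the computational analog, fix $\delta\in(0,1/10)$ and set

$$n_0=\lfloor n^{1-4\delta}\rfloor,\quad k_0=\lfloor n^{1/2-3\delta}\rfloor,\quad k=k_0\lfloor p/n_0\rfloor\asymp n^{1/2+\delta},\quad\theta_0=n^{-7\delta}. \tag{6.6}$$

**Lemma 6.5.** *Suppose that Assumption 2.1 holds, and let $v$ have the $k$-sparse prior. Every polynomial-time test based on $Z$ with level at most $n^{-3}$ under $P_0$ has power $o(1)$ against ${\rm E}_vP_{\theta_0,v}$.*

The proof is given in Appendix B.

**Proposition 6.6.** *Suppose that Assumption 2.1 holds, and take the $k$-sparse prior of (6.6). Let $\mathcal A$ be a polynomial-time bounded procedure. Assume that, for some $\kappa_1\in(0,1)$, we have $e(\theta)\le n^{-2\kappa_1}$ for all $\theta\in[0,n^{-8\delta}]$. Then $c_m=O(n^{8\delta m-\kappa_1})$ for every fixed $m$.*

*Proof.* Replace $\mathcal A(Z)$ by $\Pi\mathcal A(Z\Pi)\Pi^\top$, where $\Pi$ is a uniformly chosen signed permutation matrix. This changes neither $c_m$ nor $e(\theta)$. After this replacement, (6.2) and the bound on $e(\theta)$ hold for each $v$ in the support of the prior, without averaging.

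Fix $D\ge m$ such that $\delta(2D+1)\ge8$, and let $T(\theta)=\sum_{j\le D}c_j\theta^j$. We claim that, for large $n$,

$$|T(\theta)|\le n^{-\kappa_1}\quad\text{at }\theta=(r/D)n^{-8\delta},\quad r=0,\dots,D. \tag{6.7}$$

The proposition follows from (6.7) by Lagrange interpolation. Suppose that (6.7) fails for some $r$ along a subsequence. We construct a test that contradicts Lemma 6.5.

*Step 1: The test.* For the offending $\theta$, let $t=\theta/\theta_0\le n^{-\delta}$. With $W$ an independent standard Gaussian matrix, define

$$G(Z)={\rm E}_WF(\sqrt t\,Z+\sqrt{1-t}\,W),\qquad \Delta=G-G_{\le2D}.$$

Passing from $F$ to $G$ multiplies the Hermite terms of degree $j$ by $t^{j/2}$. Hence $\Delta(Z)$ is the conditional mean, given $Z$, of

$$\mathcal A(\sqrt t\,Z+\sqrt{1-t}\,W)-\mathcal A(W)\sum_{|\alpha|\le2D}t^{|\alpha|/2}h_\alpha(W)h_\alpha(Z)/\alpha!.$$

This matrix can be sampled in polynomial time. Its mean squared Frobenius norm is $n^{O(D)}$ under both $P_0$ and $P_{\theta_0,v}$, because the entries of $Z$ are Gaussian with variance at most two. By Chebyshev's inequality, an average $\widehat\Delta$ of polynomially many samples satisfies $\|\widehat\Delta-\Delta\|_F\le1/n$ with probability at least $1-n^{-4}$ under either law. We reject when $\|\widehat\Delta\|_F>2/n$.

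*Step 2: The level.* By orthogonality,

$${\rm E}_0\|\Delta\|_F^2\le t^{2D+1}L^2p^2\lesssim n^{-6}.$$

The level is therefore $O(n^{-4})$.

*Step 3: The power.* If $Z$ has law $P_{\theta_0,v}$, then $\sqrt t\,Z+\sqrt{1-t}\,W$ has law $P_{\theta,v}$. This has two consequences. First, ${\rm E}|v^\top Gv|\le n^{-2\kappa_1}$, so that $|v^\top Gv|\le n^{-\kappa_1}/2$ with probability tending to one. Second, the polynomial $Q=v^\top G_{\le2D}\,v$ has mean $T(\theta)$.

Let $Q_0=Q-T(\theta)$. This is a centered polynomial of degree at most $2D$ in a Gaussian vector, so $\|Q_0\|_{L^4}\le3^D\|Q_0\|_{L^2}$ by hypercontractivity [16, Chapter 5]. Hölder's inequality gives $\|Q_0\|_{L^1}\ge9^{-D}\|Q_0\|_{L^2}$. The positive and negative parts of $Q_0$ both have mean $\|Q_0\|_{L^1}/2$. By the Cauchy–Schwarz inequality, each of the events $\{Q_0\ge0\}$ and $\{Q_0\le0\}$ has probability at least $81^{-D}/4$.

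Thus $|Q|\ge|T(\theta)|>n^{-\kappa_1}$ with at least this probability. It follows that

$$\|\Delta\|_F\ge|v^\top Gv-Q|\ge n^{-\kappa_1}/2>3/n$$

with probability bounded away from zero. This contradicts Lemma 6.5. □

**Proof of Theorem 3.1.** Fix $L>0$. Let $\chi\in\{0,1\}$ equal one when $\|A-R\|_*\le Lp/2$ and zero when $\|A-R\|_*>Lp$. The gap allows $\chi$ to be computed from $A-R$ in polynomial time. Put

$$B=\chi(A-R),\qquad U_m={\rm tr}_p(BN_m).$$

By inverting the triangular system (6.3), we see that $N_m\approx q_m(S)$ for a polynomial $q_m$ with bounded deterministic coefficients. Since $\|B\|_*\le Lp$ and $\|S\|_{\rm op}$ has bounded moments, the variables $U_m^2$ are uniformly integrable under $P_0$.

We show by induction on $m\ge0$ that $U_m\to0$ in $L^2(P_0)$. Let $\mathcal A$ be the bounded procedure that passes $Z$ through the channel and returns ${\rm sgn}(U_m)B$. By Lemma 6.2, for $\theta\le\min(\varepsilon,1/20)$,

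$$e(\theta)\lesssim\rho_k(A)+{\rm E}\|v\|_\infty+n^{-1/2}.$$

In case (a), take the spherical prior. Lemma 6.1 gives $\rho_p(A)\to0$, so $c_m\to0$ by Proposition 6.4.

In case (b), we may assume that $\kappa\le1/4$. Take the prior of (6.6) with $\delta=\kappa/\{64(m+1)\}$. Lemma 6.1, or monotonicity if $s>k$, gives $\rho_k(A)\lesssim n^{\delta-\kappa}$. Hence $e(\theta)\le n^{-\kappa/2}$ for large $n$. The procedure $\mathcal A$ runs in polynomial time because $m$ is fixed. Proposition 6.6, with $\kappa_1=\kappa/4$, again gives $c_m\to0$.

In both cases, $\mathcal A$ depends on $Z$ only through $X$. Therefore (6.4) yields

$$c_m=b_m{\rm E}_0|U_m|+\sum_{j<m}{\rm E}_0\{{\rm sgn}(U_m)\,\xi_{mj}U_j\}+o(1).$$

The sum tends to zero by the induction hypothesis and the Cauchy–Schwarz inequality. Thus ${\rm E}_0|U_m|\to0$, and uniform integrability completes the induction.

By (6.3), ${\rm tr}_p(BS^m)=o_P(1)$ for all $m$. By (2.2) and the Weierstrass theorem, ${\rm tr}_p\{Bf(R)\}=o_P(1)$ for every continuous $f$. As $L$ is arbitrary, (3.2) follows.

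To prove (3.1), note first that ${\rm E}_0|{\rm tr}_pA-1|\le\rho_s(A)\to0$. This settles the case of affine $\varphi$. In general, Klein's inequality states that

$${\rm tr}_p\,\varphi(A)\ge{\rm tr}_p\,\varphi(R)+{\rm tr}_p\{(A-R)\varphi'(R)\}.$$

This gives (3.1) on the event $\{\chi=1\}$. If $\varphi$ is not affine, there are constants $a\in\mathbb R$ and $c,C>0$ such that $\varphi(x)\ge ax+c|x|-C$ for all $x$. On $\{\chi=0\}$ we then have

$${\rm tr}_p\,\varphi(A)\ge a\,{\rm tr}_pA+c(L/2-\|R\|_{\rm op})-C.$$

For $L$ large enough, the right-hand side exceeds $\int\varphi\,d\nu_{\gamma,\eta}$ with probability tending to one. □

### 6.3. Proofs for Section 4

The following lemma transfers lower bounds from signs to elliptical copulas. It applies to all estimators, whether or not they are based on ranks.

**Lemma 6.7.** *For every positive semidefinite estimator $A$ in (E4), there is a positive semidefinite estimator $A'$ in (E3) such that*

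$$\rho_s(A')\le2\rho_s(A)+O(n^{-2}).$$

*On the right-hand side, the generator may be fixed to that of one Gaussian scale mixture depending on $n$ and $p$. If $A$ runs in polynomial time, so does $A'$.*

*Proof.* Replace $A$ by $I$ when ${\rm tr}_pA>2$. This event has probability at most $\rho_s(A)$, and $\|\Sigma-I\|_{\rm op}\le1$. The risk is thus at most doubled, and the loss becomes $O(p)$.

Let $M=(np)^{10}$, and let $J_1,\dots,J_n$ be independent and uniform on $[M]$. Given numbers $\xi_{jr}\in[0,1]$, choose odd, continuous, strictly increasing functions $f_j$ such that

$$f_j(e^{3Mr+y})=3r+\xi_{jr}+y/M^2\qquad(r\in[M],\ |y|\le M).$$

For every choice of the $\xi_{jr}$, the data $X_{ij}=f_j(e^{3MJ_i}Z_{ij})$ follow (E4) with correlation matrix $\Sigma$.

Now draw the $\xi_{jr}$ independently and uniformly. Except with probability $O(n^2/M+npe^{-M})$, the $J_i$ are distinct and $\big|\ln|Z_{ij}|\big|\le M$ for all $i,j$. Given such $J$ and $Z$, the variables $|X_{ij}|-3J_i$ are independent. Each is uniform on a translate of $[0,1]$ by at most $1/M$.

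Thus $X$ is within $O\{(np)^{-8}\}$ in total variation of

$$X'_{ij}={\rm sgn}(Z_{ij})(3J_i+\xi'_{ij}),$$

where the $\xi'_{ij}$ are independent and uniform on $[0,1]$. The matrix $X'$ can be generated from the signs alone. Take $A'=A(X')$. □

**Proof of Theorem 4.1.** By Lemma 6.7, it suffices to treat channels. Choose $\gamma$ with $\gamma^*(\eta)<\gamma<\liminf p/n$. Put $p'=\lfloor\gamma n\rfloor$ and $s'=\min(s,p')$.

Given data of dimension $p'$, append $p-p'$ columns simulated from independent standard normal inputs. Apply $A$ and keep the leading $p'\times p'$ block. The resulting estimator $A'$ is positive semidefinite and satisfies $\rho_{s'}(A')\le\rho_s(A)$.

If either conclusion failed, $A'$ would satisfy the corresponding condition of Theorem 3.1 along a subsequence. Take $\varphi(x)=\min(x,0)^2$ in (3.1). The left-hand side is zero, whereas the integral is positive by (2.3). This is a contradiction. □

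**Proof of Theorem 4.2.** In (E4), the matrix ${\rm sgn}(X)$ has the same law as ${\rm sgn}(Z)$. It therefore suffices to treat (E1)–(E3). With $S$ as in (2.1), define respectively

$$\widehat\Gamma=S/\eta-\sigma^2I,\qquad \widehat\Gamma=\{S-(1-\eta){\rm diag}(S)\}/\eta,\qquad \widehat\Gamma=\sin(\pi S/2).$$

Let $A$ be $\widehat\Gamma$ rescaled to unit diagonal if $\widehat\Gamma$ is positive definite, and let $A=I$ otherwise.

*Step 1: A coupling.* Write $Z=\sqrt{1-2\varepsilon}\,Z^0+Z'$. Here $Z^0$ is standard Gaussian, and $Z'$ is an independent Gaussian matrix whose rows have covariance between $\varepsilon I$ and $3\varepsilon I$. Construct $Y^0$ from $Z^0$ with the same noise or deletions as $Y$.

We claim that the rows of $Y-Y^0$ are centered sub-Gaussian vectors with a constant $a_\varepsilon$ that tends to zero with $\varepsilon$. In (E1) and (E2), they are conditionally Gaussian with covariance of norm $O(\varepsilon)$.

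For (E3), we use Theorem 1 of [10]. It states that if the joint covariance of centered Gaussian vectors $V_j$ is at most $r$ times its block diagonal part, then ${\rm E}\prod_jf_j(V_j)\le\prod_j\|f_j(V_j)\|_{L^r}$ for nonnegative $f_j$. Apply this with $V_j=(Z^0_{1j},Z'_{1j})$, $r=3$ and $f_j=\exp\{u_j(Y_{1j}-Y^0_{1j})\}$. Each difference $Y_{1j}-Y^0_{1j}$ is symmetric, bounded by two, and nonzero with probability $O(\sqrt\varepsilon)$. Its sub-Gaussian constant thus tends to zero with $\varepsilon$, which proves the claim.

*Step 2: Accuracy.* The rows of $Y$ are sub-Gaussian by Step 1. Put $\Delta=S-{\rm E}S$ and $\zeta=\sqrt{\ln(n)/n}$. Then ${\rm E}|u^\top\Delta u|\lesssim n^{-1/2}$ for unit vectors $u$. Standard net arguments [23] show that, whenever $p=O(n)$, we have with probability $1-O(n^{-3})$

$$\|Y-Y^0\|_{\rm op}\lesssim a_\varepsilon\sqrt n,\quad\|S\|_{\rm op}\lesssim1,\quad\|\Delta\|_\infty\lesssim\zeta,\quad\|\Delta\|_{{\rm op},s}\lesssim\sqrt s\,\zeta.$$

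We work on this event. In (E1) and (E2), $\|\widehat\Gamma-\Gamma-\Delta/\eta\|_{\rm op}\lesssim\zeta$. Moreover, rescaling $\widehat\Gamma$ by its own diagonal instead of that of $\Gamma$ changes the result by $O(\zeta)$ in operator norm.

In (E3), ${\rm E}S=(2/\pi)\arcsin\Sigma$. By Taylor's formula, the $(j,l)$ entry of $\widehat\Gamma-\Sigma-\Delta/\eta$ is

$$O(\Sigma_{jl}^2\zeta+|\Sigma_{jl}|\zeta^2+\zeta^3).$$

Since $\sum_l\Sigma_{jl}^2\le4$, the absolute row sums are $O(\sqrt{\ln^3(n)/n})$, and so is the operator norm.

*Step 3: Positivity.* In all three cases,

$$\|\widehat\Gamma-\{S-(1-\eta)I\}/\eta\|_{\rm op}\lesssim\varepsilon+o(1).$$

In (E3), this uses Step 2 and the bound $\sum_{l\ne j}|\arcsin\Sigma_{jl}-\Sigma_{jl}|\lesssim\varepsilon$.

The entries of $Y^0$ are independent, symmetric, standardized and sub-Gaussian. For each $t>0$, its smallest singular value therefore exceeds $(1-\sqrt\gamma-t)\sqrt n$ except with exponentially small probability [13]. As $(1-\sqrt\gamma)^2>1-\eta$, we can choose $t$ and $\varepsilon$ so small that $\widehat\Gamma$ is positive definite with probability $1-O(n^{-3})$.

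The exceptional events contribute $O(pn^{-3})$ to the risks. Both bounds now follow from Step 2. □

### 6.4. Proof of Corollary 5.1

Let $r=\sup{\rm E}(\ell)$, and suppose that $r<n^{-\kappa}s/\sqrt n$ along a subsequence. Take $\zeta=C\sqrt{\ln(p)/n}$ with $C$ large. By assumption and by (7.4) in [26], with probability $1-O(1/p)$,

$$\|A-\Sigma\|_\infty\le\zeta,\qquad\|\widehat b-\Sigma\beta\|_\infty\le\zeta. \tag{6.8}$$

We first bound $\lambda$. Suppose that $\lambda>2\zeta$. Take $\Sigma=I$, and let $\beta$ have $s$ entries equal to $\min(\lambda,s^{-1/2})/2$. On the event (6.8), $\|\widehat b\|_\infty<\lambda$, and hence $\widehat\beta=0$. Thus $r\gtrsim\min(\lambda\sqrt s,1)$. Since $r\to0$, we conclude that in all cases $\lambda\sqrt s\lesssim\zeta\sqrt s+r$.

Now take any covariate law in (E4) whose copula is that of a Gaussian scale mixture, and any $u\in\mathcal U_s$. This law extends to a regression model with $\beta=u/2$. We have

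$$u^\top(A-\Sigma)u/2=u^\top(A\widehat\beta-\widehat b)+u^\top(\widehat b-\Sigma\beta)-u^\top A(\widehat\beta-\beta).$$

Optimality of $\widehat\beta$ gives $\|A\widehat\beta-\widehat b\|_\infty\le\lambda$. On the event (6.8), it follows that

$$|u^\top(A-\Sigma)u|\lesssim\sqrt s(\lambda+\zeta)+(1+s\zeta)\ell.$$

When $\ell=1$, this bound follows directly from (6.8). Taking expectations, we find that over Gaussian scale mixtures,

$$\rho_s(A)\lesssim\sqrt{s\ln(n)/n}+r\sqrt{\ln n}+s/p.$$

Since $s\ge n^c$, the right-hand side is polynomially smaller than $s/\sqrt n$. This contradicts Theorem 4.1(b). □

## 7. Discussion

Near the identity, an estimator of a latent correlation matrix cannot be consistent for all fixed quadratic forms while having a less dispersed spectrum than the linearly corrected sample matrix. Under the planted clique conjecture, the same obstruction applies to tractable estimators in sparse directions. In the four models considered, accurate positive semidefinite estimation becomes impossible at the aspect ratio where the corrected matrix (of signs, in (E4)) becomes indefinite.

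Some questions remain open. The lower bounds extend to any larger parameter set, but Theorem 4.2 is local, and the threshold around a general $\Sigma$ is not determined here. For elliptical copulas, the least favorable generator depends on the dimensions, so nothing is claimed about a fixed Student copula. We also do not know whether the value $\gamma^*(2/\pi)$ remains attainable when the medians are unknown. Finally, Corollary 5.1 does not cover repairs that use the response, or data-driven choices of $\lambda$.

## Appendix A: Proof of Proposition 6.3

All expectations in this Appendix are under $P_0$.

A *diagram* $H$ is a fixed simple bipartite graph with row vertices and column vertices. Two column vertices $a$ and $b$, possibly equal, are marked. Each edge $e$ carries a function $f_e$ of one observation, with finite moments of all orders. Define

$$(T_H)_{jl}=\sum_\phi\prod_ef_e(X_{\phi(e)}).$$

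The sum is over the injective maps $\phi$ of row vertices into $[n]$ and column vertices into $[p]$ such that $\phi(a)=j$ and $\phi(b)=l$.

Let $V$ be the number of vertices and $\iota$ the number of isolated unmarked vertices. Let $d=1$ if $a$ and $b$ lie in different components, and $d=0$ otherwise.

### A.1. A norm bound

The following lemma is a special case of the graph matrix bounds of [1]. We include a proof by their method.

**Lemma A.1.** *If all the $f_e$ are centered, then $({\rm E}\|T_H\|_{\rm op}^2)^{1/2}\le n^{(V-1+\iota+d)/2+o(1)}$.*

*Proof.* An isolated unmarked vertex multiplies $T_H$ by a scalar of order $n$. We may thus assume that $\iota=0$.

Color each row index independently with a uniformly chosen row vertex of $H$, and do likewise for the columns. Let $T$ be the sum restricted to maps that send each vertex to an index of its own color. Then $T_H$ is a constant multiple of the average of $T$ over colorings, so it suffices to bound $T$ for a fixed coloring. Different edges of $H$ now involve disjoint sets of observations.

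If $d=1$, the terms in each entry of $T$ are orthogonal. Hence ${\rm E}\|T\|_F^2\lesssim n^V$, as required.

If $d=0$, fix a path from $a$ to $b$, of length $r\ge0$, and expand ${\rm E}\,{\rm tr}\{(TT^\top)^q\}$ for a fixed integer $q$. Each term involves $2q$ maps, and it vanishes unless every observation that occurs does so at least twice. The images of the path form a closed walk of length $2qr$ with at most $qr$ distinct edges. This walk has at most $qr+1$ distinct vertices. Each of the other $V-r-1$ vertices has an incident edge, and so has at most $q$ distinct images.

There are therefore $O(n^{q(V-1)+1})$ nonzero terms, and each is bounded. Taking $q$ arbitrarily large completes the proof. □

### A.2. A counting rule

Let $H$ be a connected diagram with edge set $E$. Give its edges integer weights $w_e\ge1$ with sum $w$, and suppose that edges of weight one have centered labels.

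Split each label into its mean and its centered part. Then $T_H$ is a linear combination of the matrices $T_{H\setminus J}$, where $J$ ranges over sets of edges whose labels have nonzero mean. In $H\setminus J$, the edges of $J$ are deleted and the other labels are centered.

The graph $H\setminus J$ has at most $|J|+1$ components. Hence it satisfies $\iota+d\le|J|$, and

$$V-1+\iota+d\le|E|+|J|\le w.$$

Lemma A.1 now gives the following rule.

> **(R)** We have $n^{-w/2}T_{H\setminus J}\approx0$ unless $H$ is a tree, every edge in $J$ has weight two, and every other edge has weight one.

Call a component *neutral* if it is unmarked, has centered labels, and is either a cycle with edges of weight one or a single edge of weight two. A neutral component adds the same amount to $V$ and to $w$. Rule (R) therefore remains valid in the presence of neutral components, its conditions being imposed on the marked component.

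### A.3. Proof of (6.3)

Expand $n^mS^m$ as a sum over walks of length $2m$, and group the walks by their pattern of coinciding indices. Each pattern gives a connected diagram with $w=2m$. Here $w_e$ is the number of traversals of $e$, and the label of $e$ is $(\psi/\sqrt\eta)^{w_e}$.

By (R), only trees with weights one and two contribute, and their edges of weight two are all deleted. In a tree, a walk from $a$ to $b$ crosses an edge an odd number of times exactly when that edge lies on the path from $a$ to $b$. What remains is thus a path with $2j$ edges, for some $j\le m$, together with $m-j$ isolated vertices.

After division by $n^m$, such a term is a bounded deterministic multiple of $N_j$. The case $j=m$ arises only from walks without coincidences, and it has coefficient one. □

### A.4. Proof of (6.4)

Consider the term indexed by $\alpha$ in the $(j,l)$ entry of (6.1). Associate with it the diagram whose edges are the support of $\alpha$, with weights $\alpha_e$, and whose marked vertices correspond to $j$ and $l$. Conditioning on $X$ gives an edge of weight $r$ the centered label ${\rm E}\{h_r(Z_0)\mid X_0=\cdot\}/r!$. For $r=1$, this label is $\psi$. Grouping isomorphic diagrams, we obtain a finite sum

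$$p\,{\rm E}(\Lambda_m\mid X)=\sum_Hc_HT_H,$$

in which every diagram has $w=2m$ and $\iota=0$.

Define the augmented degree of a vertex as its weighted degree plus the number of marks that it carries. By the sign symmetry of $g$ and $v$, we have $c_H=0$ unless all augmented degrees are even. In that case $d=0$, because each component has an even number of vertices of odd weighted degree. Moreover, $H$ has $x\le m$ row vertices and $y\le m+1$ column vertices.

Under either prior, a monomial of degree $2m+2$ in $y$ distinct coordinates of $v$ has mean $O\{k^{-m-1}(k/p)^y\}$. Lemma A.1 thus gives

$$({\rm E}\|c_HT_H\|_{\rm op}^2)^{1/2}\le p\,k^{-m-1}(k/p)^y\,n^{(x+y-1)/2+o(1)}=(\sqrt n/k)^{m+1-y}\,n^{-(m-x)/2+o(1)}.$$

This tends to zero unless $x=m$ and $y=m+1$.

In the remaining case, all augmented degrees equal two, and $c_H$ is positive and of exact order $n^{-m}$. The diagram is the disjoint union of a path $P$ from $a$ to $b$, with $2j$ edges of weight one, and a collection $H'$ of neutral components with $2(m-j)$ vertices. Note that $T_P=(n\eta)^jN_j$. The case $j=m$ gives the term $b_mN_m$.

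For $j<m$, let $t_{H'}$ be the scalar sum of the products of labels over injective maps of $H'$. Two such products are orthogonal unless they involve the same observations. Hence ${\rm E}\,t_{H'}^2\lesssim n^{2(m-j)}$. Furthermore,

$$t_{H'}T_P=T_H+\sum_{H''}T_{H''}.$$

Each $H''$ arises by identifying a nonempty set of vertices of $H'$ with distinct vertices of $P$. Parallel edges are merged by multiplying their labels and adding their weights.

The marked component of $H''$ contains at least one former component of $H'$. If this is a cycle, the marked component is not a tree. If it is an edge of weight two, then that edge either has been merged and has weight three, or remains centered and cannot belong to $J$. In each case, (R) gives $n^{-m}T_{H''}\approx0$.

Consequently,

$$c_HT_H\approx c_H(n\eta)^jt_{H'}\,N_j,$$

and the scalar coefficient on the right is bounded in $L^2$. Summing over $H$ proves (6.4). □

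## Appendix B: Proof of Lemma 6.5

We combine Gaussianization [14, 20] with the random rotations and sparsity cloning of [8].

Take a graph on $N=2n_0$ vertices, with a possible planted clique of size $K=2k_0$. By (6.6), $K\le N^{1/2-\delta/2}$ for large $n$. Split the vertices at random into two halves, and form the $n_0\times n_0$ adjacency matrix between them. Call the split *balanced* if each half contains $k_0$ clique vertices. This is the mode of a hypergeometric law, so it has probability at least $1/(K+1)\ge1/n$.

*Step 1: Gaussianization.* Let $\mu=1/\ln n$ and $f(x)=\min(e^{\mu x-\mu^2/2},3/2)$. Let $\phi_0$ be the standard normal density. Replace each edge by a draw from the density proportional to $\phi_0f$, and each non-edge by a draw from the density proportional to $\phi_0(2-f)$. Use rejection sampling, stopped after $n$ trials.

We have $1-\int\phi_0f\le e^{-c\ln^2n}$ for some $c>0$. Up to total variation errors smaller than any power of $1/n$, a fair bit thus becomes $\mathcal N(0,1)$ and a clique edge becomes $\mathcal N(\mu,1)$. For a balanced split, the mean matrix is $\mu xy^\top$, where $x$ and $y$ are indicator vectors of sets of size $k_0$.

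*Step 2: Rotations.* Pad the matrix to size $n\times p$ with independent standard normal entries. Apply to each row a fixed orthogonal map that sends the first $n_0$ basis vectors to the normalized indicators of disjoint blocks of size $\lfloor p/n_0\rfloor$. Then apply a uniformly chosen signed permutation to the columns, and multiply on the left by a Haar orthogonal matrix.

The noise remains standard Gaussian. For a balanced split, the result is

$$M=\mu k_0\,uv^\top+W,$$

where $u$ is uniform on the unit sphere of $\mathbb R^n$, $v$ has the $k$-sparse prior, and $u,v,W$ are independent.

*Step 3: Rescaling.* Draw $\xi\ge0$ with $\xi^2\sim\chi_n^2$, and set $\omega=\min\{1,\sqrt{\theta_0}\,\xi/(\mu k_0)\}$. Output

$$Z=\omega M+\sqrt{1-\omega^2}\,W',$$

where $W'$ is a new standard Gaussian matrix. Since $\theta_0n=o(\mu^2k_0^2)$, we have $\omega<1$ with probability tending to one. The vector $\xi u$ is standard Gaussian.

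For a balanced split, the law of $Z$ is therefore within $o(1)$ of ${\rm E}_vP_{\theta_0,v}$ in total variation. Without a clique, its distance to $P_0$ is smaller than any power of $1/n$.

*Step 4: Repetition.* Suppose that a test as in the lemma has power at least $c>0$ along a subsequence. Run the construction $n^2$ times on the same graph with fresh randomness, and declare a clique if the test rejects at least once.

Without a clique, this happens with probability $O(1/n)$. With a clique, some split is balanced with probability tending to one. The index of the first balanced split depends only on the splits and on the location of the clique. The test therefore rejects in that run with probability at least $c-o(1)$. This contradicts Assumption 2.1. □
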